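# Dimension-Free Locally Private Regression in Normed Spaces: Type, Cotype, and Noncommutativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic linear regression under local differential privacy (LDP) when the covariates are bounded in a general norm and the dimension is unrestricted. Without privacy, excess risk $\Delta$ costs $\Delta^{-p'+o(1)}$ samples, where $p$ is the optimal type of the norm and $p'$ is its conjugate exponent. We show that under LDP the exponent is exactly $\max\{2p',q\}$ for every infinite-dimensional Banach lattice, where $q$ is the optimal cotype. For every unitarily invariant matrix norm it is exactly $\max\{2p',q,2\beta\}$, where $\beta$ is the upper Boyd index and all indices refer to the norm on singular values. In particular, the Schatten class $\mathcal S_p$ is strictly harder than $\ell_p$ for $2<p<\infty$, although they have the same type and cotype. Finally, dimension-free private learning with *linear* predictors is possible if and only if the space embeds into $L_r$ for some $1<r\le2$.

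## 1 Introduction

Chen and Rakhlin (2025) showed that a reward-based problem is learnable under local differential privacy exactly when its fractional covering number is finite at every scale. They applied this criterion to linear regression on the Euclidean ball (their Appendix C.2). A learner that must output a bounded linear function needs a number of users that grows with the dimension. A learner that may output an unbounded linear function does not.

Their dimension-free bound uses a Gaussian prior and rotational invariance, so it is specific to the Euclidean norm. In this paper, we ask what happens for other norms:

> *Which properties of a norm determine the dimension-free sample complexity of locally private regression, and when are linear predictors enough?*

Without privacy, a single index determines the rate, namely the Rademacher type. We find that local privacy also depends on the cotype and, for matrix norms, on a third index.

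### 1.1 Contributions

- **Vector norms.** We determine the optimal exponent for every Banach lattice (Theorem 1). This covers $\ell_p$, Orlicz, Lorentz and mixed norms, and any other norm that depends only on the absolute values of the coordinates.
- **Matrix norms.** We determine the optimal exponent for every unitarily invariant norm (Theorem 2). The lower bound comes from a spiked matrix model whose rank grows with the dimension.
- **Linear predictors.** We characterize the Banach spaces in which linear predictors allow dimension-free private learning (Theorem 3). For $\ell_p$ with $p>2$ they do not, even when the labels are exactly linear.

The exponents of $1/\Delta$ for the two classical families are as follows. They are tight up to logarithmic factors.

| | $1<p\le2$ | $2\le p\le4$ | $4\le p<\infty$ |
|---|---|---|---|
| No privacy, $\ell_p$ or $\mathcal S_p$ (known) | $p'$ | $2$ | $2$ |
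| LDP, $\ell_p$ | $2p'$ | $4$ | $p$ |
| LDP, $\mathcal S_p$ | $2p'$ | $2p$ | $2p$ |

### 1.2 Related work

**Dimension-free private regression.** The closest results are those of Chen and Rakhlin (2025) and of Chen, Li, Rakhlin and Simchi-Levi (2025). The latter give near-optimal improper estimators in Hilbert space. Euclidean bounds under central privacy appear in Jain and Thakurta (2014) and Arora et al. (2022). To our knowledge, dimension-free LDP rates were previously known only for Hilbert spaces.

**Learning in Banach spaces.** The role of type in non-private learning goes back to Gurvits (2001) and Mendelson and Schechtman (2004); see also Ashlagi et al. (2026). Feldman, Guzmán and Vempala (2017) and Li et al. (2019) study mean estimation from statistical queries in $\ell_p$, symmetric and Schatten norms. Li et al. use level-set decompositions and also find a gap between $\ell_p$ and $\mathcal S_p$. In their setting the learner must recover a vector, may ask polynomially many queries in the dimension, and is charged for the tolerance. Our lower bounds count users and apply to arbitrary predictors.

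**Techniques.** The upper bounds combine a factorization theorem of Pisier (1986), a private channel of Duchi, Jordan and Wainwright (2018), and coordinated sampling in the spirit of Kleinberg and Tardos (2002) and Andoni, Krauthgamer and Onak (2011). The matrix lower bound controls Fisher information, as in Barnes, Chen and Özgür (2020). It passes to mutual information by a log-Sobolev inequality, as in Aras et al. (2019). Theorem 3 resembles the equivalence between sketching and embedding proved by Andoni, Krauthgamer and Razenshteyn (2015).

## 2 Overview of Results

### 2.1 Private regression in a normed space

Let $X$ be a real Banach space and let $E\subseteq X$ be a finite-dimensional subspace known to the learner. Write $B_E$ for its unit ball. A *model* $M$ is a distribution of $z=(x,y)\in B_E\times[-1,1]$. The loss of a predictor $f:B_E\to\mathbb R$ is its excess absolute error,
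$$L(M,f)=\mathbb E_M|y-f(x)|-\min_{\theta\in B_{E^*}}\mathbb E_M|y-\theta(x)|.$$

Fix $\alpha\in(0,1]$. A $T$-round $\alpha$-LDP algorithm proceeds as follows for $t=1,\dots,T$.

- Based on the history, the learner selects a channel $\mathsf Q_t$ satisfying $\mathsf Q_t(\cdot|z)\le e^\alpha\mathsf Q_t(\cdot|z')$ for all $z,z'$.
- A fresh sample $z_t\sim M$ is drawn, and the learner sees only $o_t\sim\mathsf Q_t(\cdot|z_t)$.

The learner then outputs a measurable predictor. Channel outputs lie in standard Borel spaces.

**Definition 1 (Dimension-free sample complexity).** Let $\mathfrak C_\Delta(X)$ be the least $T$ such that, for every $E$, some $T$-round $\alpha$-LDP algorithm has expected loss at most $\Delta$ under every model. When the limit exists, set
$$\kappa(X)=\lim_{\Delta\to0}\frac{\log\mathfrak C_\Delta(X)}{\log(1/\Delta)}.$$

Throughout, $r'=r/(r-1)$. The notation $\tilde O$ hides logarithmic factors and constants that may depend on $X$, but never on $E$ or $\alpha$.

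### 2.2 Vector norms

Let $\epsilon_i$ be independent random signs. The space $X$ has *type* $r\in[1,2]$, respectively *cotype* $s\ge2$, if for all finite families
$$\mathbb E\Big\|\sum_i\epsilon_ix_i\Big\|\le C\Big(\sum_i\|x_i\|^r\Big)^{1/r},\qquad\text{respectively}\qquad\Big(\sum_i\|x_i\|^s\Big)^{1/s}\le C\,\mathbb E\Big\|\sum_i\epsilon_ix_i\Big\|.$$
Let $p_X$ be the supremum of its types and $q_X$ the infimum of its cotypes.

**Theorem 1 (Lower and upper bounds for lattices).** *Let $X$ be an infinite-dimensional Banach space.*

1. *For small $\Delta$, we have $\mathfrak C_\Delta(X)\ge c_X\alpha^{-2}\Delta^{-\max\{2p_X',q_X\}}$. If $p_X=1$, this means $\mathfrak C_\Delta(X)=\infty$.*
2. *If $X$ is a Banach lattice of type $r>1$ and cotype $s<\infty$, then $\mathfrak C_\Delta(X)\le\tilde O(\alpha^{-2}\Delta^{-\max\{2r',s\}})$.*

*Consequently, every infinite-dimensional Banach lattice satisfies*
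$$\kappa(X)=\max\{2p_X',\,q_X\}.$$

### 2.3 Matrix norms

Now let $X$ be the completion of the finitely supported sequences under a norm invariant under permutations and sign changes. The matrix space $\mathcal S_X$ is normed by applying $\|\cdot\|_X$ to the singular values. For example, $X=\ell_p$ gives $\mathcal S_p$.

For a finitely supported sequence $v$, let $v^{\oplus m}$ repeat each entry $m$ times. Define
$$\psi_X(m)=\inf_{\|v\|=1}\|v^{\oplus m}\|,\qquad\frac1{\beta_X}=\lim_{m\to\infty}\frac{\log\psi_X(m)}{\log m}.$$
The limit exists because $\psi_X$ is nondecreasing and supermultiplicative. The number $\beta_X$ is the *upper Boyd index*, and $\beta_{\ell_p}=p$.

**Theorem 2 (Lower and upper bounds for matrices).**

1. *There are universal constants $c,k_0$ such that, for every integer $k\ge k_0$,*
$$\Delta\le c\,\frac{\psi_X(k)}{\psi_X(k^2)}\quad\Longrightarrow\quad\mathfrak C_\Delta(\mathcal S_X)\ge\frac{k^2}{22\alpha^2}.$$
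2. *If $X$ has type $r>1$ and cotype $s<\infty$, and $\inf_m m^{-1/\beta}\psi_X(m)>0$, then $\mathfrak C_\Delta(\mathcal S_X)\le\tilde O(\alpha^{-2}\Delta^{-\max\{2r',s,2\beta\}})$.*

*Consequently,*
$$\kappa(\mathcal S_X)=\max\{2p_X',\,q_X,\,2\beta_X\}.$$

For the last assertion, note that $\psi_X(k)/\psi_X(k^2)=k^{-1/\beta_X+o(1)}$. Also, $\mathcal S_X$ contains $X$ as the diagonal matrices, so Theorem 1(1) supplies the other two terms of the lower bound.

### 2.4 Linear predictors

For a class $\mathcal F^+$ of predictors, the fractional covering number of Chen and Rakhlin (2025, Appendix C.2) is
$$N_{\sf frac}(E,\mathcal F^+,\Delta)=\inf_{\pi}\ \sup_{\nu,\ \theta\in B_{E^*}}\frac1{\pi\big(f:\mathbb E_{x\sim\nu}|f(x)-\theta(x)|\le\Delta\big)}.$$
Here $\pi$ ranges over distributions on $\mathcal F^+$ and $\nu$ over distributions on $B_E$. Let $\mathcal F_{\sf clip}$ consist of all linear functionals, of any norm, with values clipped to $[-1,1]$.

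**Theorem 3 (Learnability with linear predictors).** *For a Banach space $X$, the following are equivalent.*

1. *$X$ is isomorphic to a subspace of an $L_r$ space for some $1<r\le2$.*
2. *For every $E$ and $\Delta$, an $\alpha$-LDP algorithm that outputs linear functionals achieves expected loss $\Delta$ in $\mathrm{poly}(1/\Delta)/\alpha^2$ rounds, with the polynomial independent of $E$.*
3. *$\sup_EN_{\sf frac}(E,\mathcal F_{\sf clip},1/10)<\infty$.*

Any dimension-free learner with linear or clipped linear outputs gives condition (3), even under pure central privacy. Condition (1) fails for $\ell_p$ with $p>2$, which lacks cotype 2, and for $\mathcal S_p$ with $p\ne2$ (Pisier, 1978). In these spaces, every dimension-free LDP learner needs nonlinear predictors.

## 3 Upper Bounds via Sketching

All our algorithms map the covariates to a few public random features and then run private mirror descent.

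**Definition 2 (Sketch).** A $(B,D,\eta)$-*sketch* of a function $\Phi(\theta,x)$ is a pair of jointly random maps $U,V$ into $\mathbb R^D$ such that, for all $\theta$ and $x$,
$$\|U(\theta)\|_1\le B,\qquad\|V(x)\|_2\le1,\qquad\mathbb E\big|\langle U(\theta),V(x)\rangle-\Phi(\theta,x)\big|\le\eta.$$

When $\Phi(\theta,x)=\theta(x)$, we may round $x$ to a finite net of $B_E$ at arbitrarily small cost. We therefore take $V$ to be jointly measurable.

**Proposition 4 (Learning from a sketch).** *Suppose that $\theta(x)$ has a $(B,D,\eta)$-sketch on $B_{E^*}\times B_E$. Then an $\alpha$-LDP algorithm that receives one bit per user has expected loss at most*
$$\eta+\frac{CB\log(2D)}{\alpha\sqrt T}.$$
*Its output is $x\mapsto\langle w,V(x)\rangle$ for some $\|w\|_1\le B$.*

A norm on $\mathbb R^n$ is *absolute* if it is invariant under sign changes. Type and cotype enter our construction only through the next lemma, which is a form of Pisier's (1986) theorem.

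**Lemma 5 (Domination).** *Consider an absolute norm of type $r>1$ and cotype $s$, and let $\kappa\ge\max\{2r',s\}$. One can assign strictly positive probability vectors $a=a(\theta)$ and $b=b(x)$ to the points of the dual and primal unit balls so that*
$$\sum_{i\in S}|\theta_ix_i|\le K\big(a(S)^2\,b(S)\big)^{1/\kappa}\qquad\text{for all }S\subseteq\{1,\dots,n\}.\tag{1}$$
*The constant $K$ depends only on $r$, $s$ and the type and cotype constants.*

To interpret (1), suppose $a$ and $b$ are uniform on supports of sizes $k$ and $k'$ that share one coordinate. Then $|\theta(x)|\lesssim(k^2k')^{-1/\kappa}$. The product $k^2k'$ is also the cost in Proposition 4 of learning a sign vector with $k$ entries from sign vectors with $k'$ entries. The next result makes this balance hold at all scales.

**Proposition 6 (Sampling).** *Assume (1) with $\kappa\ge4$, and let $H\ge1$ be an integer. Consider*
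$$\Phi=\sum_{i=1}^n\theta_ix_i\langle u_i,v_i\rangle,$$
*where the first argument specifies $\|\theta\|_*\le1$ and Euclidean vectors $u_i$, and the second specifies $\|x\|\le1$ and Euclidean vectors $v_i$. Suppose that, for all admissible arguments,*
$$\|u_i\|_2\le1,\qquad\|v_i\|_2\le\sqrt H,\qquad|\langle u_i,v_i\rangle|\le1.\tag{2}$$
*Then for every $\eta\le1/2$, $\Phi$ has a $(B,D,\eta)$-sketch with $B=\tilde O(H\eta^{1-\kappa/2})$ and $D=\mathrm{poly}(H/\eta)$. Neither bound depends on $n$.*

The case $H=1$ and $u_i=v_i=1$ gives Theorem 1(2). For matrices, $u_i$ and $v_i$ are blocks of singular value decompositions. Proofs are in Appendix B.

## 4 Lower Bounds via a Spiked Matrix Model

Theorem 1(1) follows from the strong data-processing inequality of Chen and Rakhlin (2025). The additional matrix term requires a different construction.

Let $k\ge25$, $n=k^2$ and $\lambda=1/20$. The hidden parameter is $W=(W_1,W_2)$, with $W_1,W_2\in\mathbb R^{n\times k}$. Its prior $\mu$ has independent $\mathsf N(0,1/n)$ entries, conditioned on the convex set
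$$\mathcal K=\{\|W_1\|_{\rm op}\le3,\ \|W_2\|_{\rm op}\le3\}.$$
Given $W$, each user holds $(\epsilon Z,\epsilon)$, where $\epsilon$ is a fresh random sign and
$$Z=\lambda W_1W_2^\top+G.\tag{3}$$
The noise $G$ is a fresh $n\times n$ matrix with independent $\mathsf N(0,1/n)$ entries.

For a measurable $\ell:\mathbb R^{n\times n}\to[-1,1]$, define $F_\ell(W)=\mathbb E[\ell(Z)\mid W]$. Gaussian smoothing gives $\|\nabla F_\ell\|_2^2=O(n)$ pointwise. The main step is to improve $n$ to $k$ in the sense of exponential moments.

**Lemma 7 (Gradient bound).** *For every such $\ell$, we have $\mathbb E_{\mu}\exp(\|\nabla F_\ell\|_2^2)\le e^{k/10}$.*

Because it is an exponential moment, this bound remains useful after the learner has acquired $O(k)$ nats of information about $W$. Up to that point each user reveals $O(\alpha^2/k)$ nats on average, while prediction requires $\Omega(k)$ nats.

**Proposition 8 (Hardness of prediction).** *Let $T\le k^2/(22\alpha^2)$. If a $T$-round $\alpha$-LDP algorithm for model (3) outputs $f:\mathbb R^{n\times n}\to[-1,1]$, then $\mathbb E[\epsilon f(\epsilon Z)]\le1/5$. The expectation is over $W\sim\mu$, the algorithm and a fresh sample.*

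Proofs are in Appendix C.

## 5 Conclusion

We determined the dimension-free LDP exponent for all lattice norms and all unitarily invariant norms. The upper bounds extend to any convex 1-Lipschitz loss with the same proof. The lower bounds are for absolute loss and sequentially interactive algorithms. The logarithmic factors remain open, as does a formula for general Banach spaces. By Theorem 2, such a formula cannot depend on type and cotype alone.

## A Technical Tools

**(T1) Type and cotype** (Maurey and Pisier, 1976). Let $X$ be infinite-dimensional. For $u\in\{p_X,q_X\}$ and every $d$, there are $x_1,\dots,x_d\in X$ with
$$\tfrac12\|t\|_u\le\Big\|\sum_it_ix_i\Big\|\le\|t\|_u\qquad\text{for all }t\in\mathbb R^d.$$
If $p_X>1$, then $q_X<\infty$. For $1<r<p_X$ and independent standard symmetric $r$-stable variables $\zeta_j$, we have $\mathbb E\|\sum_j\zeta_jv_j\|\le C(\sum_j\|v_j\|^r)^{1/r}$. Finally, the dual of any space of type $r$ has cotype $r'$, with a controlled constant.

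**(T2) Embedding into $L_r$** (Lindenstrauss and Pełczyński, 1968, Theorem 7.3). Suppose there is a constant $C$ such that, for all finite families in $X$,
$$\sum_i|\xi(u_i)|^r\le\sum_j|\xi(v_j)|^r\ \text{ for all }\xi\in X^*\quad\Longrightarrow\quad\sum_i\|u_i\|^r\le C\sum_j\|v_j\|^r.$$
Then $X$ is isomorphic to a subspace of an $L_r$ space.

**(T3) Private data processing** (Chen and Rakhlin, 2025, Appendix I.2, combined with Pinsker's inequality). Fix a $T$-round $\alpha$-LDP algorithm and a model $\bar M$. There is a distribution $\mathsf q$ over $[0,1]$-valued functions $\ell$ such that, for every model $M$, the laws of the output satisfy
$$D_{\rm TV}^2(\mathbb P^M,\mathbb P^{\bar M})\le4\alpha^2T\;\mathbb E_{\ell\sim\mathsf q}(\mathbb E_M\ell-\mathbb E_{\bar M}\ell)^2.$$

**(T4) Strong log-concavity** (Bakry and Émery, 1985; Bobkov and Götze, 1999). Let $\nu$ have density proportional to $e^{-\Psi}$ on a convex body, with $\nabla^2\Psi\succeq mI$. For smooth $F$, smooth positive densities $d\nu'/d\nu$, and vectors $v$,
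$$D_{\rm KL}(\nu'\|\nu)\le\frac1{2m}\mathbb E_{\nu'}\Big\|\nabla\log\frac{d\nu'}{d\nu}\Big\|_2^2,$$
$$\mathbb E_\nu e^{\langle v,W-\mathbb E_\nu W\rangle}\le e^{\|v\|_2^2/(2m)},\qquad\mathbb E_\nu e^{F-\mathbb E_\nu F}\le\mathbb E_\nu e^{\|\nabla F\|_2^2/m}.$$

**(T5) Donsker–Varadhan inequality.** Let $W\sim\mu$ be jointly distributed with $\mathcal H$. If $\mathbb E_\mu e^{\phi(W,h)}\le e^A$ for every fixed $h$, then $\mathbb E\phi(W,\mathcal H)\le I(W;\mathcal H)+A$.

**(T6) Gaussian matrices** (Davidson and Szarek, 2001). For $k\le n$, with probability at least $1-2e^{-t^2/2}$, all singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$.

## B Proofs for Upper Bounds

### B.1 Proof of Proposition 4

Draw the sketch publicly, and run entropic mirror descent on
$$\mathcal R(w)=\mathbb E_M|y-\langle w,V(x)\rangle|,\qquad\|w\|_1\le B.$$
At the iterate $w_t$, the user computes the subgradient $g_t=\operatorname{sign}(\langle w_t,V(x_t)\rangle-y_t)V(x_t)$, which satisfies $\|g_t\|_2\le1$. The learner publishes $\gamma_t\sim\mathsf N(0,I_D)$. The user returns $o_t\in\{-1,1\}$ with conditional mean
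$$c_\alpha\|g_t\|_2\operatorname{sign}\langle\gamma_t,g_t\rangle,\qquad c_\alpha=\tanh(\alpha/2).$$
This channel is $\alpha$-private because $(1+c_\alpha)/(1-c_\alpha)=e^\alpha$.

By rotational invariance, $\hat g_t=\sqrt{\pi/2}\,o_t\gamma_t/c_\alpha$ is unbiased for $g_t$. It also satisfies $\mathbb E\|\hat g_t\|_\infty^2\le C\log(2D)/\alpha^2$. The standard mirror descent bound (Nemirovski et al., 2009) therefore shows that the average iterate has expected suboptimality at most $CB\log(2D)/(\alpha\sqrt T)$.

For the optimal $\theta$, averaging over the sketch gives $\mathbb E\mathcal R(U(\theta))\le\mathbb E_M|y-\theta(x)|+\eta$. Adding the two bounds proves the claim. ∎

### B.2 Proof of Lemma 5

We use the extremal argument of Pisier (1986); see also Kalton and Montgomery-Smith (1993).

Fix $\|x\|\le1$ and put $\varphi(S)=\|x1_S\|$. Choose a partition $(S_j)$ of the coordinates that maximizes $\Lambda=\sum_j\varphi(S_j)^s$. Applying cotype to the disjoint vectors $x1_{S_j}$ gives $\Lambda\le C^s$.

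Let $\xi_j$ be a norming functional for $x1_{S_j}$, and put $m_j(S)=\sum_{i\in S\cap S_j}|\xi_{j,i}x_i|$. Then $m_j(S_j)=\varphi(S_j)$ and
$$\varphi(S_j\setminus S)\ge\varphi(S_j)-m_j(S)\ge0.$$
Maximality of the partition and convexity of $t\mapsto t^s$ give
$$\varphi(S)^s\le\sum_j\big(\varphi(S_j)^s-\varphi(S_j\setminus S)^s\big)\le s\sum_j\varphi(S_j)^{s-1}m_j(S).$$
The right side is a measure in $S$ of total mass $s\Lambda$. Normalize it and average it with the uniform distribution. This yields a positive probability vector $b$ with $\|x1_S\|\le C'b(S)^{1/s}$.

The dual norm has cotype $r'$, so the same argument gives $\|\theta1_S\|_*\le C'a(S)^{1/r'}$. Multiplying the two inequalities proves (1), since $a(S),b(S)\le1$. ∎

### B.3 Proof of Proposition 6

Constants here depend only on $K$ and $\kappa$. It suffices to obtain error $O(\eta\log^2(1/\eta))$, since we can then decrease $\eta$ by a polylogarithmic factor. For $t>0$, let $\lceil t\rceil_2$ be the least element of $2^{\mathbb Z}$ that is at least $t$.

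**Tokens and scales.** A *token* is a triple $(i,\omega,h)$ with $\omega,h\in2^{\mathbb Z}$, and its *weight* is $\omega$. A *scale* is a pair $(\rho,R)\in2^{\mathbb Z}\times2^{\mathbb Z}$. At each scale, the two arguments own tokens as follows.

- For each $i$ with $\theta_i\ne0$, the first argument owns $(i,\lceil a_i\rceil_2,\lceil|\theta_i|\rceil_2)$. These tokens have total weight at most $2$.
- For each $i$ with $x_i\ne0$, the second argument owns the unique token $(i,\omega,h)$ with $\omega=R\lceil b_i\rceil_2$ and $\lceil h|x_i|/\omega\rceil_2=\rho$. These tokens have total weight at most $2R$.

Each $i$ with $\theta_ix_i\ne0$ has a token owned by both arguments at exactly one scale. Let $S_{\rho,R}$ be the set of such indices at scale $(\rho,R)$, and write $\omega_i=\lceil a_i\rceil_2$. For $i\in S_{\rho,R}$,
$$\rho\omega_i/4\le|\theta_ix_i|\le\rho\omega_i,\qquad a_i\le\omega_i\le2a_i,\qquad Rb_i\le\omega_i\le2Rb_i.\tag{4}$$
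Let $m=\sum_{i\in S_{\rho,R}}\omega_i$. By (1) and (4),
$$(\rho m)^\kappa\le(4K)^\kappa m^3/R.$$

Define the sampling rate at this scale by
$$\sigma=\frac{(4K)^\kappa\eta^{2-\kappa}}{\rho^2R}.$$
It depends on neither argument. Since $\kappa\ge4$,
$$\rho m\ge\eta\quad\Longrightarrow\quad\frac{\rho^2m}{\sigma}\le(\rho m)^{4-\kappa}\eta^{\kappa-2}\le\eta^2.\tag{5}$$

**Discarding scales.** There are $J=O(\log^2(1/\eta))$ scales with $\rho,\rho R\in[\eta,\eta^{-\kappa}]$. Among them, retain those with $\min\{\sigma,\sigma R\}\ge1/2$. We bound the total of $|\theta_ix_i|$ over all other scales.

- By (4), the scales with $\rho<\eta$ contribute at most $2\eta$ in total. The same holds for those with $\rho R<\eta$.
- Let $S$ collect the indices with $\rho>\eta^{-\kappa}$. Since $\sum_i|\theta_ix_i|\le1$, (4) gives $a(S)\le4\eta^\kappa$. By (1), they contribute $O(\eta)$. The same argument with $b$ handles $\rho R>\eta^{-\kappa}$.
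- If $\rho m\ge\eta$, then (5) gives $\sigma m\ge1$. As $m\le2\min\{1,R\}$, this implies $\min\{\sigma,\sigma R\}\ge1/2$. Hence each remaining discarded scale contributes less than $\eta$.

The total discarded contribution to $\Phi$ is therefore $O(J\eta)$.

**Sampling.** Independently for each retained scale and each token $(i,\omega,h)$, place $\mathrm{Poisson}(\sigma\omega)$ points on the token. Give each point $H$ slots. Give each slot an independent standard Gaussian vector $\gamma$ and an independent uniform address in $\{1,\dots,D\}$.

For every slot on a token that it owns, each argument adds an entry at that slot's address. The entries are
$$\frac{\theta_i}{\sigma Hh}\langle\gamma,u_i\rangle\quad\text{for }U,\qquad\qquad\frac{hx_i}{\omega}\langle\gamma,v_i\rangle\quad\text{for }V.$$
Suppose all slots used by the two arguments have distinct addresses. Then $\langle U,V\rangle$ is the sum over retained scales of
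$$Z_{\rho,R}=\frac1\sigma\sum_{\text{points on common tokens}}\frac{\theta_ix_i}{\omega_i}\,Y,\qquad Y=\frac1H\sum_{\text{slots of the point}}\langle\gamma,u_i\rangle\langle\gamma,v_i\rangle.$$
By (2), $\mathbb EY=\langle u_i,v_i\rangle$ and $\mathbb EY^2\le3$. The compound Poisson formulas give
$$\mathbb EZ_{\rho,R}=\sum_{i\in S_{\rho,R}}\theta_ix_i\langle u_i,v_i\rangle,\qquad\operatorname{Var}Z_{\rho,R}\le\frac{3\rho^2m}{\sigma},\qquad\mathbb E|Z_{\rho,R}|\le\sqrt3\rho m.$$
Use the variance bound and (5) when $\rho m\ge\eta$, and the last bound otherwise. In both cases, $\mathbb E|Z_{\rho,R}-\mathbb EZ_{\rho,R}|\le3\eta$.

**Bounding the norms.** At a retained scale, the numbers of points used by the two arguments are Poisson with means at most $2\sigma$ and $2\sigma R$. Both $\sigma$ and $\sigma R$ lie between $1/2$ and $O(\eta^{-\kappa})$.

Take $\Lambda=C\log(H/\eta)$ and $D=\mathrm{poly}(H/\eta)$ sufficiently large. Poisson and Gaussian tail bounds, with a union bound, show that the following hold with probability at least $1-(\eta/H)^\kappa$:

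- the two counts are at most $\Lambda\sigma$ and $\Lambda\sigma R$ at every retained scale;
- every Gaussian inner product used is at most $\Lambda$ times its standard deviation in absolute value;
- all slots used have distinct addresses.

On this event,
$$\|U\|_1\le J\Lambda^2,\qquad\|V\|_2^2\le\sum_{\text{retained scales}}\Lambda^3H^2\sigma R\rho^2\le J\Lambda^3H^2(4K)^\kappa\eta^{2-\kappa}.$$
Replace either vector by zero if it violates its own bound. Then rescale the two vectors reciprocally so that $\|V\|_2\le1$. This gives $B=\tilde O(H\eta^{1-\kappa/2})$.

The exceptional event contributes at most $(B+1)(\eta/H)^\kappa=O(\eta)$ to the expected error. The total error is $O(J\eta)$, as required. ∎

### B.4 Proof of Theorem 1(2)

A Banach lattice of finite cotype is order complete (see Lindenstrauss and Tzafriri, 1979, Chapter 1). By Freudenthal's spectral theorem, each finite-dimensional subspace then embeds with distortion at most 2 into the span of finitely many disjoint vectors. The norm on that span is absolute and inherits the type and cotype constants. Functionals extend to it by the Hahn–Banach theorem.

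Apply Lemma 5 with $\kappa=\max\{2r',s\}\ge4$, and then Proposition 6 with $H=1$ and $\eta\asymp\Delta$. By Proposition 4, it suffices to use $\tilde O(B^2/(\alpha\Delta)^2)=\tilde O(\alpha^{-2}\Delta^{-\kappa})$ rounds. ∎

### B.5 Proof of Theorem 2(2)

Let $\kappa=\max\{2r',s,2\beta\}$. By density, it suffices to consider square matrices of a fixed finite size. Let $\theta$ and $x$ lie in the dual and primal unit balls. Their decreasing sequences of singular values, padded with zeros, satisfy $\|(\vartheta_i)\|_{X^*}\le1$ and $\|(\xi_i)\|_X\le1$.

Let $\theta^{(k)}$ be the part of the singular value decomposition with indices in $[2^k,2^{k+1})$, and define $x^{(l)}$ in the same way. Then
$$\langle\theta,x\rangle=\sum_{\tau\in\mathbb Z}\Phi_\tau,\qquad\Phi_\tau=\sum_{l-k=\tau}\langle\theta^{(k)},x^{(l)}\rangle.$$

Fix $\tau$ and let $H=2^{|\tau|}$. Each $j\ge0$ determines one pair $(k,l)$ with $l-k=\tau$ and $\min\{k,l\}=j$. For $i\in[2^j,2^{j+1})$, put
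$$\theta'_i=\vartheta_{2^k},\qquad x'_i=\xi_{2^l},\qquad u_i=\frac{2^{-k/2}\theta^{(k)}}{\vartheta_{2^k}},\qquad v_i=\frac{2^{k/2-j}x^{(l)}}{\xi_{2^l}},$$
with $0/0=0$. Then $\Phi_\tau=\sum_i\theta'_ix'_i\langle u_i,v_i\rangle$. The blocks have ranks at most $2^k$ and $2^l$, and operator norms at most $\vartheta_{2^k}$ and $\xi_{2^l}$. Hence (2) holds for the Frobenius inner product.

Suppose $\tau\ge0$. Coordinatewise, $\theta'\le\vartheta^{\oplus2}$ and $(x')^{\oplus H}\le\xi^{\oplus2}$. Therefore
$$\|\theta'\|_*\le2,\qquad\|x'\|\le2/\psi_X(H)\le CH^{-1/\beta}.$$
For $\tau<0$ the roles are reversed. Since $X^*$ has cotype $r'$, we get $\|x'\|\le2$ and $\|\theta'\|_*\le CH^{-1/r'}$.

In either case, $\Phi_\tau/A_\tau$ has the form in Proposition 6, where $A_\tau=C'2^{-2|\tau|/\kappa}$. In particular, $|\Phi_\tau|\le A_\tau$, so the shifts with $A_\tau<2\eta$ contribute $O(\eta)$ in total.

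For each of the other $O(\log(1/\eta))$ shifts, apply Proposition 6 with accuracy $\eta/A_\tau$. After multiplication by $A_\tau$, this gives error $\eta$ and
$$B=\tilde O\big(A_\tau H(\eta/A_\tau)^{1-\kappa/2}\big)=\tilde O\big(HA_\tau^{\kappa/2}\eta^{1-\kappa/2}\big)=\tilde O(\eta^{1-\kappa/2}).$$
These shifts have $H=\mathrm{poly}(1/\eta)$, so $D=\mathrm{poly}(1/\eta)$. Concatenating the sketches increases $B$ and the error only by logarithmic factors. Proposition 4 completes the proof. ∎

## C Proofs for Lower Bounds

### C.1 Proof of Theorem 1(1)

**The type term.** Take $x_1,\dots,x_d$ from (T1) with $u=p_X$, and let $\gamma=d^{-1/p_X'}/2$. For each $\sigma\in\{-1,1\}^d$, some functional in the dual ball satisfies $\theta(x_i)=\gamma\sigma_i$ for all $i$.

Let $M_\sigma$ be uniform on the pairs $(x_i,\gamma\sigma_i)$. Models that differ in one sign are at total variation distance $1/d$. By (T3), their output laws are at distance at most $2\alpha\sqrt T/d$.

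Since $|t-\gamma|+|t+\gamma|\ge2\gamma$, pairing neighboring models shows that the average loss is at least $\gamma(1-2\alpha\sqrt T/d)$. Loss below $\gamma/2$ therefore requires $T\ge d^2/(16\alpha^2)$. If $p_X=1$, let $d\to\infty$. Otherwise, take $d\asymp\Delta^{-p_X'}$.

**The cotype term.** We may now assume $p_X>1$, so that $q=q_X<\infty$. Take vectors from (T1) with $u=q$, and let $\gamma=d^{-1/q}/2$. Draw $x=d^{-1/q}\sum_i\epsilon_ix_i$.

Under $M_j$, set $y=\gamma\epsilon_j$. This label is realized by a functional in the dual ball. Under $\bar M$, let $y=\pm\gamma$ be uniform and independent of $x$.

The density of $M_j$ relative to $\bar M$ is $1+\epsilon_jy/\gamma$, and the functions $\epsilon_jy/\gamma$ are orthonormal under $\bar M$. By Bessel's inequality, every $[0,1]$-valued $\ell$ satisfies
$$\frac1d\sum_j(\mathbb E_{M_j}\ell-\mathbb E_{\bar M}\ell)^2\le\frac1d.\tag{6}$$

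Clip the output $f$ to $[-\gamma,\gamma]$, which can only decrease the loss. The function $|y-f(x)|/(2\gamma)$ has mean $1/2$ under $\bar M$. By (6), its mean under $M_j$, averaged over $j$, is at least $1/2-d^{-1/2}$ for each fixed $f$.

By (T3) and (6), changing the law of $f$ from $\mathbb P^{\bar M}$ to $\mathbb P^{M_j}$ changes this mean by at most $2\alpha\sqrt{T/d}$ on average. The average loss is thus at least
$$\gamma\big(1-2d^{-1/2}-4\alpha\sqrt{T/d}\big).$$
Taking $d\asymp\Delta^{-q}$ completes the proof. ∎

### C.2 Proof of Lemma 7

**Splitting the noise.** Write $G=G_1+G_2$, where the summands are independent and have entries of variance $1/(2n)$. Let $h(Y)=\mathbb E\ell(Y+G_2)$. Differentiating the Gaussian density gives
$$\nabla h(Y)=\sqrt{2n}\,N(Y),\qquad\|N(Y)\|_F\le1.$$
Set $Y=\lambda W_1W_2^\top+G_1$, so that $F_\ell(W)=\mathbb E[h(Y)\mid W]$. The chain rule and Jensen's inequality give
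$$\|\nabla F_\ell(W)\|_2^2\le2\lambda^2n\,\mathbb E\big[\|\mathcal L_YW\|_2^2\mid W\big],\qquad\mathcal L_YW=\big(N(Y)W_2,\ N(Y)^\top W_1\big).$$
For fixed $Y$, the linear map $\mathcal L_Y$ has operator norm at most $1$ and squared Hilbert–Schmidt norm at most $2k$. Also, $\|\mathcal L_YW\|_2^2\le18$ on $\mathcal K$.

Let $\mathcal E=\{\|Y\|_{\rm op}\le4\}$. Since $9\lambda\le1$, (T6) gives $\mathbb P(\mathcal E^c\mid W)\le e^{-n}$. Using $2\lambda^2=1/200$, we obtain
$$\|\nabla F_\ell(W)\|_2^2\le1+\frac n{200}\,\mathbb E\big[\|\mathcal L_YW\|_2^2\,1_{\mathcal E}\mid W\big].$$
A second application of Jensen's inequality yields
$$\mathbb E_\mu e^{\|\nabla F_\ell\|_2^2}\le e\cdot\mathbb E\exp\Big(\frac n{200}\|\mathcal L_YW\|_2^2\,1_{\mathcal E}\Big).\tag{7}$$

**The posterior is strongly log-concave.** Fix $Y$ with $\|Y\|_{\rm op}\le4$. The conditional density of $W$ on $\mathcal K$ is proportional to $e^{-n\Psi(W)}$, where
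$$\Psi(W)=\tfrac12\|W_1\|_F^2+\tfrac12\|W_2\|_F^2+\|Y-\lambda W_1W_2^\top\|_F^2.$$
Its second derivative in the direction $(A_1,A_2)$ is
$$\|A_1\|_F^2+\|A_2\|_F^2+2\lambda^2\|A_1W_2^\top+W_1A_2^\top\|_F^2-4\lambda\langle Y-\lambda W_1W_2^\top,A_1A_2^\top\rangle.$$
Because $\|Y-\lambda W_1W_2^\top\|_{\rm op}\le5$, the last term has absolute value at most
$$20\lambda\|A_1\|_F\|A_2\|_F\le\tfrac12\big(\|A_1\|_F^2+\|A_2\|_F^2\big).$$
Thus (T4) applies to the posterior with $m=n/2$. The posterior is also centered, since it is invariant under $W\mapsto-W$.

**The exponential moment.** Let $\gamma$ be an independent standard Gaussian vector. Use the identity $e^{t\|v\|_2^2}=\mathbb E_\gamma e^{\sqrt{2t}\langle\gamma,v\rangle}$ and the second inequality in (T4) to get
$$\mathbb E\big[e^{n\|\mathcal L_YW\|_2^2/200}\mid Y\big]\le\mathbb E_\gamma e^{\|\mathcal L_Y^*\gamma\|_2^2/100}=\det\big(I-\tfrac1{50}\mathcal L_Y\mathcal L_Y^*\big)^{-1/2}\le e^{k/25}.$$
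The last step uses $-\frac12\log(1-t)\le t$ for $0\le t\le1/2$. The right side of (7) is therefore at most $e^{1+k/25}\le e^{k/10}$. ∎

### C.3 Proof of Proposition 8

Let $\mathcal H$ be the transcript, including the selected channels and the output. Let $I=I(W;\mathcal H)$. Privacy gives $I\le\alpha T<\infty$.

**Bounding the information.** Fix a data point $z_0$. Choose jointly measurable densities of $\mathsf Q_t(\cdot|z)$ relative to $\mathsf Q_t(\cdot|z_0)$, with values in $[e^{-\alpha},e^\alpha]$. After averaging over the user's sign, the likelihood of $o_t$ takes the form
$$P_t(W)=1+(e^\alpha-1)F_{\ell_t}(W)\ge e^{-\alpha},$$
where $\ell_t$ is a $[-1,1]$-valued function determined by $\mathcal H$. Since $\alpha\le1$,
$$\|\nabla\log P_t\|_2^2\le e^{2\alpha}(e^\alpha-1)^2\|\nabla F_{\ell_t}\|_2^2\le22\alpha^2\|\nabla F_{\ell_t}\|_2^2.$$

The posterior given $\mathcal H$ has density proportional to $\prod_tP_t$ relative to $\mu$. Given $W$, the scores $\nabla\log P_t(W)$ are martingale differences. Indeed, each likelihood integrates to one over $o_t$, and its gradient is uniformly bounded on compact sets.

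Apply the first inequality of (T4) to $\mu$, with $m=n$, and average over $\mathcal H$. Orthogonality of the scores gives
$$I\le\frac1{2n}\sum_{t=1}^T\mathbb E\|\nabla\log P_t(W)\|_2^2\le\frac{11\alpha^2}{n}\sum_{t=1}^T\mathbb E\|\nabla F_{\ell_t}(W)\|_2^2.$$
By Lemma 7 and (T5), each summand is at most $I+k/10$. Since $11\alpha^2T/n\le1/2$, rearranging gives $I\le k/10$.

**Bounding the correlation.** Let $\ell(Z)=(f(Z)-f(-Z))/2$. Given $W$ and $f$, the correlation on a fresh sample is $F_\ell(W)$.

This function changes sign when $W_1$ is negated, so $\mathbb E_\mu F_\ell=0$. As $n=k^2$, the third inequality in (T4) and Lemma 7 give, for each fixed $f$,
$$\mathbb E_\mu e^{kF_\ell}\le\mathbb E_\mu e^{\|\nabla F_\ell\|_2^2}\le e^{k/10}.$$
By (T5), $k\,\mathbb EF_\ell(W)\le I+k/10\le k/5$. ∎

### C.4 Proof of Theorem 2(1)

Choose a finitely supported $v$ with $\|v^{\oplus n}\|\le2\psi_X(n)\|v\|$, normalized so that $\|v^{\oplus k}\|=1$. Then
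$$1\le A:=\|v^{\oplus n}\|\le\frac{2\psi_X(k^2)}{\psi_X(k)}.$$
Take a norming functional for $v^{\oplus k}$ with the same support, and average it over permutations of the $k$ copies. The result has the form $w^{\oplus k}$, with $\|w^{\oplus k}\|_*\le1$ and $k\langle w,v\rangle=1$.

Convert a sample $(\epsilon Z,\epsilon)$ from (3) into the regression sample
$$x=\frac{\epsilon Z\otimes\operatorname{diag}(v)}{4A}\,1\{\|Z\|_{\rm op}\le4\},\qquad y=\gamma\epsilon,\qquad\gamma=\frac{\lambda}{36A}.$$
Singular values multiply under tensor products, so $\|x\|_{\mathcal S_X}\le1$. The matrix $W_1W_2^\top$ has rank at most $k$ and operator norm at most $9$. Hence
$$\theta=\tfrac19\,W_1W_2^\top\otimes\operatorname{diag}(w)$$
lies in the dual unit ball. When $\|Z\|_{\rm op}\le4$,
$$\frac{\theta(x)}{y}=\frac{\|W_1W_2^\top\|_F^2}{k}+\frac{\langle W_1W_2^\top,G\rangle}{\lambda k}.$$

Let $k\to\infty$. By (T6), all singular values of $W_1$ and $W_2$ tend uniformly to one in probability, and $\mathbb P(\|Z\|_{\rm op}>4)\to0$. The first term above is bounded by $81$, so it tends to one in $L_1$. The second has $L_2$ norm at most $9/(\lambda\sqrt{kn})$. Thus $\mathbb E|y-\theta(x)|\le\gamma/5$ for all $k$ above a universal threshold $k_0$.

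Now suppose $T\le k^2/(22\alpha^2)$, and clip the learner's output $f$ to $[-\gamma,\gamma]$. The conversion of samples does not depend on $W$, and $x$ is a function of $\epsilon Z$. Proposition 8 therefore applies to $f(x)/\gamma$ and gives
$$\mathbb E|y-f(x)|=\gamma-\mathbb E[\epsilon f(x)]\ge4\gamma/5.$$
The average excess risk is at least $3\gamma/5$, which exceeds $c\,\psi_X(k)/\psi_X(k^2)$ for a universal $c>0$. ∎

## D Proof of Theorem 3

**(1) implies (2).** Fix $1<s<r$. The $r$-stable representation of $L_r$ gives, for every $E$, a random linear functional $\xi$ with
$$\|x\|\le\mathbb E|\xi(x)|,\qquad\mathbb E|\xi(x)|^s\le C\|x\|^s,$$
where $C$ does not depend on $E$. By the Hahn–Banach theorem in $L_1$, each $\theta\in B_{E^*}$ can be written as $\theta(x)=\mathbb E[g_\theta(\xi)\xi(x)]$ with $|g_\theta|\le1$.

Draw independent copies $\xi_1,\dots,\xi_D$, and set
$$U(\theta)=\frac BD\big(g_\theta(\xi_j)\big)_{j\le D},\qquad\tilde V(x)=\frac1B\big(\xi_j(x)\big)_{j\le D}.$$
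Symmetrization and the inequality $\|\cdot\|_2\le\|\cdot\|_s$ give
$$\mathbb E\big|\langle U(\theta),\tilde V(x)\rangle-\theta(x)\big|\le C'D^{1/s-1}.$$
Let $V=\tilde V\,1\{\|\tilde V\|_2\le1\}$. For every $x\in B_E$,
$$\mathbb E\sup_{\|w\|_1\le B}\big|\langle w,\tilde V(x)-V(x)\rangle\big|\le B\,\mathbb E\|\tilde V(x)\|_2^s\le CDB^{1-s}.$$
Choose $D$ and then $B$ polynomial in $1/\Delta$, so that both bounds are at most $\Delta/4$. Then $(U,V)$ is a $(B,D,\Delta/2)$-sketch.

Run the algorithm of Proposition 4 until its optimization error is at most $\Delta/4$. Output the linear functional $\langle w,\tilde V(\cdot)\rangle$, which adds at most $\Delta/4$ to the expected loss.

**(2) implies (3).** Take an algorithm with expected loss at most $1/20$ in $T$ rounds, where $T$ is independent of $E$. Under the model $x\sim\nu$, $y=\theta(x)$, its clipped output is within $1/10$ of $\theta$ in $L_1(\nu)$ with probability at least $1/2$.

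Let $\pi$ be the law of the clipped output under one fixed model. By privacy, $\pi$ gives the same event probability at least $e^{-\alpha T}/2$. Thus $N_{\sf frac}\le2e^{\alpha T}$. This is the group privacy argument used by Chen and Rakhlin (2025), and it also applies under pure central privacy.

**(3) implies (1).** We may assume $X$ is infinite-dimensional. Let $N$ be strictly larger than the supremum in condition (3).

First we show that $p_X>1$. Otherwise, (T1) gives $d$ points on which every pattern of values $\pm1/2$ is realized. A fixed predictor with average error at most $1/10$ has the wrong sign on at most $d/5$ points. It can therefore serve only an $e^{-\Omega(d)}$ fraction of the patterns. This forces $N\ge e^{\Omega(d)}$ for every $d$, a contradiction.

Fix $1<r<p_X$. We verify the condition in (T2). Take finite families with $\sum_j\|v_j\|^r=1$ and
$$\sum_i|\xi(u_i)|^r\le\Gamma(\xi):=\sum_j|\xi(v_j)|^r\qquad\text{for all }\xi.$$
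Let $E$ be their span. Let $\pi$ be a distribution on linear functionals whose clipped versions certify $N_{\sf frac}(E,\mathcal F_{\sf clip},1/10)<N$.

Put $S=\sum_j\zeta_jv_j$, with $r$-stable coefficients. By (T1), $\mathbb E\|S\|\le C_0$ for a constant depending only on $X$ and $r$. Define
$$x'=\frac{S}{8C_0}\,1\{\|S\|\le4C_0\}.$$
Then $\|x'\|\le1/2$, and the indicator equals one with probability at least $3/4$.

For each nonzero $u_i$, let $\theta$ be a norming functional. Let $\nu$ be the equal mixture of the point mass at $u_i/\|u_i\|$ and the law of $x'$. With $\pi$-probability at least $1/N$, the clipped $\xi$ is within $1/10$ of $\theta$ in $L_1(\nu)$. Every such $\xi$ has two properties.

- It satisfies $\xi(u_i)\ge\frac45\|u_i\|$.
- It satisfies $\mathbb P(|\xi(S)|\ge8C_0)<3/4$. Otherwise $|\xi(x')|\ge1$ with probability at least $1/2$. Since $|\theta(x')|\le1/2$, the error under $\nu$ would then be at least $1/8$.

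The variable $\xi(S)$ has the law of $\Gamma(\xi)^{1/r}\zeta_1$. The second property therefore implies $\Gamma(\xi)\le C_1$, where $C_1$ depends only on $X$ and $r$. Summing over $i$ gives
$$\frac{(4/5)^r}{N}\sum_i\|u_i\|^r\le\mathbb E_{\xi\sim\pi}\Big[1\{\Gamma(\xi)\le C_1\}\sum_i|\xi(u_i)|^r\Big]\le C_1.$$
By (T2), $X$ is isomorphic to a subspace of an $L_r$ space. ∎
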